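# Worst-Case Energy Limits of Scheduling in Resource-Aware Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Resource-aware hierarchical federated learning (RawHFL) saves energy by choosing which clients train in each edge round, and for how many local rounds. This paper determines the least worst-case energy with which any such scheduler brings the global gradient norm down to $G$. We keep the RawHFL update rule and its learning-rate restriction. We assume equal cells, reliable uploads, and fixed $\beta$-smooth losses of unrestricted dimension, with initial gap $\Delta$, gradient variance $\sigma^2$ and bounded divergence. Our lower bounds hold even for schedulers that know the losses and foresee all randomness. For identical devices, we find the minimum up to a universal constant, at every participation level, once $\beta\Delta/G^2$ exceeds a universal constant. Random round robin attains it, except near full participation, where letting omitted clients catch up can gain an unbounded factor. For unequal devices, we assume i.i.d. finite-state links that always permit two local rounds, and a learning rate fixed before the losses. With positive variance and divergence bounds, the minimum is then $(2+o(1))\beta\Delta\sigma^2\mathcal J/G^4$ as $G\to0$, where $\mathcal J$ is the value of a linear program.**

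***Index Terms*—Hierarchical federated learning, client selection, local rounds, energy, lower bounds.**

## I. Introduction

A wireless video cache must predict its users' requests, and the data for this prediction reside on battery-powered devices. Pervej and Molisch proposed RawHFL to train such a predictor across clients, edge servers and a cloud [1], [2]. They bounded the global gradient norm and used the bound to design a utility that trades local rounds against energy.

Related studies also work from upper bounds. In [3], Luo *et al.* chose the numbers of clients and local iterations to minimize cost under a convergence bound. Wang *et al.* analyzed hierarchical stochastic gradient descent (SGD) through the divergence within and between groups [4]. Unequal local work is known to shift the objective [5]. Equalized participation recovers the centralized rate [6], whose order is optimal [7].

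Lower bounds for these methods cover narrower forms of control. Drori and Shamir [8] showed that serial SGD needs order $G^{-4}$ steps, within a factor of eight of the bound of Ghadimi and Lan [9]. Glasgow *et al.* [10] and Patel *et al.* [11] treated convex local SGD with full participation and a fixed number of local steps. Cha *et al.* [12] allowed arbitrary permutations, for strongly convex and Polyak–Łojasiewicz losses. Mohri *et al.* [13] bounded the cost of minimizing convex sums with unequal query costs. A recent survey lists reshuffling lower bounds for nonconvex losses and for partial participation as open [14].

To our knowledge, no earlier lower bound determines what a hierarchical scheduler can achieve when it controls both the selection and each client's local rounds. Such a scheduler might cancel one client's drift with another's. Motivated by this, we establish two results under the model of Section II.

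- For identical devices, Theorem 1 gives the minimum energy up to a universal constant, including every drift term. One instance is hard for all schedules simultaneously.
- For unequal devices and a preassigned learning rate, Theorem 2 gives the minimum as $G\to0$ with its exact constant. An optimal scheduler uses the utility of [1] with a separate weight for each client.

We borrow orthogonal noise from [8], blockwise descent analysis from [15], and the use of without-replacement variance from [16]. Linear programs over randomized policies are standard in network control [17]. Compensation for missed rounds, by rescaling updates, appears in [18].

**TABLE I: Main notation**

| Symbol | Meaning |
|---|---|
| $B$, $n$, $U=Bn$ | Cells; clients per cell; all clients |
| $Z$, $m=\min\{Z,n-Z\}$ | Selected clients per cell; size of the smaller group, selected or omitted |
| $E$, $L$ | Edge rounds per global round; maximum local rounds |
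| $\eta$, $\mu=\eta/(BZ)$ | Learning rate; weight of one step |
| $\epsilon_0$, $\epsilon_1$ | Divergence within cells; between cells |
| $G$, $\mathcal E_G$ | Target gradient norm; energy spent to reach it |

## II. System Model

### A. Network Model

Let $B,n,E,L\ge2$ and $1\le Z\le n$. Each global round starts all edge models at the global model $w^k$. In each edge round, every cell selects exactly $Z$ clients. A selected client starts from the edge model and takes between $1$ and $L$ local rounds, or *steps*,
$$w\leftarrow w-\eta g_j,\qquad g_j=\nabla f_{u_j}(w)+\xi_j .$$
The edge server averages the $Z$ results. After $E$ edge rounds, the cloud averages the edge models to obtain $w^{k+1}$. All uploads arrive, as the deadline constraint of [1] ensures.

The steps of one client in one edge round form a *run*, which consists of a *first* step and possibly some *later* steps. Each step has *weight* $\mu$. Any local, edge or global model $w$ computed after $w^{k_0}$ satisfies
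$$w=w^{k_0}-\sum\nolimits_i a_i(w)g_i .\tag{1}$$
The nonzero coefficients are $\mu$ for steps in completed global rounds, $\eta/Z$ for the same cell's completed edge rounds in the current global round, and $\eta$ for earlier steps of the same run.

Let $L^k$ be the length of the longest run in global round $k$. We require
$$\beta\eta EL^k\le1,\tag{2}$$
which the learning-rate condition of [1, Theorem 1] implies.

### B. Energy Model

In [1], computation energy is proportional to the number of steps times the squared processor frequency. At the lowest frequency that meets the deadline, a run of $\ell$ steps therefore costs
$$\phi(\ell)=e_{\rm up}+\kappa\ell^3,\qquad e_{\rm up}>0,\quad\kappa\ge0 .\tag{3}$$
Section III uses (3) for all clients. Taking $\kappa=0$ counts communication rounds. Section IV allows unequal, time-varying costs and budgets.

### C. Hierarchical Federated Learning: Preliminaries

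Let $f_b$ be the mean loss of all clients of cell $b$, and let $f$ be the mean of the $f_b$. The bound in [1] concerns only the selected clients' loss, which coincides with $f$ when $Z=n$. An *instance*, of any finite dimension, satisfies the following assumptions.

1. Every $f_u$ is $\beta$-smooth, and $f(w^0)-\inf f\le\Delta$.
2. Each step uses a fresh mini-batch, whose noise $\xi_j$ has conditional mean zero and second moment at most $\sigma^2$.
3. At every point, $\frac1n\sum_{u\in b}\|\nabla f_u-\nabla f_b\|^2\le\epsilon_0^2$ for all $b$, and $\frac1B\sum_b\|\nabla f_b-\nabla f\|^2\le\epsilon_1^2$.

Let $\mathcal E_G$ be the energy spent until the first global model with $\|\nabla f(w^k)\|\le G$. A *blind* scheduler knows only the problem constants and the link states so far. An *informed* scheduler also knows the losses and all future noise and link states.

Two observations will be used repeatedly.

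*Orthogonal noise.* Fix a horizon $K$. For each of the $KEUL$ possible steps, draw a vector uniformly from $\{\pm\sigma e_1,\dots,\pm\sigma e_N\}$. For large $N$, these vectors are mutually orthogonal with probability arbitrarily close to one. In the lower bounds we work on this event, with $K$ so large that $K$ global rounds already cost more than the claimed bound.

*Blocks.* Suppose a schedule consists of i.i.d. blocks of global rounds, drawn independently of the mini-batches. Suppose each block started where $\|\nabla f\|>G$ lowers $f$ by at least $\vartheta$ in expectation. Optional stopping and Wald's identity then give
$$\mathbb E[\mathcal E_G]\le(\Delta/\vartheta)\,\mathbb E[\text{energy of one block}].\tag{4}$$

## III. Identical Devices: Algorithm and Convergence Limits

### A. Scheduling Algorithm

**Algorithm 1.** At the start of each block, every cell independently draws a uniformly random order of its clients. All cells then follow the same one of two rules.

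- *Round robin with $\ell$ steps.* In each edge round, select the next $Z$ clients in cyclic order. Each takes $\ell$ steps.
- *Catch-up, for $3n/4<Z<n$.* Let $O$ and $O'$ be the first $m$ and the next $m$ clients. Omit these two sets alternately. Members of the set that is present take two steps, and all other selected clients take one.

### B. Convergence Limits

Write $\hat\epsilon_i=\epsilon_i/G$ and $\hat\sigma=\sigma/G$, and define
$$V_\ell=E(1+\hat\epsilon_1)+\frac{\hat\sigma^2}{BZ\ell}+\hat\sigma\sqrt{\frac E{Z\ell}},\qquad D_\ell=\hat\epsilon_0+\frac{\hat\sigma}{\sqrt\ell},$$
$$Q=\frac{\hat\epsilon_0}Z\sqrt{\min\{Em,n\}}+\min\left\{\frac{\hat\epsilon_0^2m}{BZ^2},\ \frac{\hat\epsilon_0}Z\sqrt{\frac nB}\right\}.$$
Here $V_\ell$ accounts for noise and drift between cells, $D_\ell$ for drift within runs, and $Q$ for partial participation. Set
$$T_\ell=\begin{cases}V_\ell+Q+D_\ell,&\ell\ge2,\\ V_1+Q,&\ell=1,\ Z\le3n/4,\\ V_1+\min\{Q,\ mD_1/n\},&\ell=1,\ Z>3n/4,\end{cases}$$
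$$\mathcal E^\star=\frac{\beta\Delta}{G^2}\,BZ\min_{1\le\ell\le L}\phi(\ell)\,T_\ell .$$

**Theorem 1.** *There are universal constants $c,C>0$ such that the following hold under (3) whenever $\beta\Delta/G^2\ge C$.*

*(a) For a suitable rule, block length and $\eta$, the blind Algorithm 1 obeys (2) and has $\mathbb E[\mathcal E_G]\le C\mathcal E^\star$ on every instance.*

*(b) There is one instance on which, with probability at least $0.99$, every learning rate and every schedule obeying (2) have $\mathcal E_G\ge c\,\mathcal E^\star$.*

**Proof of (a).** Take a minimizing $\ell$. Use catch-up if $\ell=1$, $Z>3n/4$ and $mD_1/n<Q$, and round robin otherwise. Every edge round then has the same total weight $h$, equal to $\eta n/Z$ or $\eta\ell$, respectively.

Let a block have $T=E\lceil C'T_\ell/E\rceil$ edge rounds, for a large universal $C'$. Choose $\eta$ so that $\tau:=Th=1/(8\beta)$. Then (2) holds.

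Consider a block from $w$ to $w^+$ with $\gamma:=\|\nabla f(w)\|>G$. Write $\|\cdot\|_2$ for the root-mean-square norm, and put
$$N(w')=\sum\nolimits_i a_i(w')\big[\nabla f_{u_i}(w)-\nabla f(w)+\xi_i\big].$$
Split the gradient difference into $\zeta_u=\nabla f_u(w)-\nabla f_b(w)$ and $\zeta_b=\nabla f_b(w)-\nabla f(w)$. The $\zeta_b$ cancel over completed global rounds, so they contribute at most $hE\|\zeta_b\|$ to a model of cell $b$.

Under round robin, $t$ consecutive edge rounds cover some full cycles and a uniformly random subset of size $z=tZ\bmod n$. The sum of the selected $\zeta_u$ has mean zero and second moment at most
$$\frac{z(n-z)}{n-1}\epsilon_0^2\le\min\{tm,n\}\,\epsilon_0^2 .$$
These sums are independent across cells. Hence the three groups of coefficients in (1) make further contributions to $\|N\|_2$ of at most
$$h\left[\frac{\epsilon_0}Z\sqrt{\frac{\min\{Tm,n\}}B}+\sigma\sqrt{\frac T{BZ\ell}}\right],\quad h\left[\frac{\epsilon_0}Z\sqrt{\min\{Em,n\}}+\sigma\sqrt{\frac E{Z\ell}}\right],\quad hGD_\ell\mathbf 1_{\ell\ge2}.$$

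Under catch-up, the $\zeta_u$ cancel over any two consecutive edge rounds. Each of the two displayed $\epsilon_0$-terms can thus be replaced by $2h\epsilon_0m/n$, and the noise terms remain valid with $\ell=1$. Only a fraction $m/n$ of the steps are later steps. The third contribution, averaged over an edge round, is therefore at most $hGD_1m/n$.

Let $w_j$ be the query point of step $j$. Average $\|N(w_j)\|_2$ over cell $b$'s steps in one edge round, and let $y_b$ be the largest such average in the block. Define $d_b$ likewise from $\|w_j-w\|_2$. Bars denote means over cells. For large $C'$, the bounds above give
$$\bar y\le\tau G/6,\qquad\|N(w^+)\|_2\le\tau G/6 .$$

By (1) and smoothness, $d_b\le\tau\gamma+y_b+\beta\tau(\bar d+d_b)$. Hence $\bar d\le2\tau\gamma$, and
$$\|w^+-w+\tau\nabla f(w)\|_2\le\tau G/6+\beta\tau\bar d\le\tau\gamma/2 .$$
Since $\tau\le1/\beta$, smoothness also gives
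$$\mathbb Ef(w^+)\le f(w)-\frac\tau2\gamma^2+\frac1{2\tau}\|w^+-w+\tau\nabla f(w)\|_2^2\le f(w)-\frac{3G^2}{64\beta}.$$
A block costs at most $8TBZ\phi(\ell)$, because $\phi(2)\le8\phi(1)$. Now apply (4). ∎

### C. A Hard Instance for All Schedules

Our loss is a slope crossed by ridges, each with a narrow opening. We show that passing a ridge requires most gradients to be evaluated inside the opening. We then show that this requires many aggregations.

Rescaling the argument and value of the losses preserves $\hat\epsilon_i$, $\hat\sigma$, $\beta\Delta/G^2$ and (2). We may thus set
$$A=10^{12},\qquad\beta=40A,\qquad G=1/A,$$
and assume that $\Delta$ exceeds a large universal constant. It suffices to build an instance with parameters $\sqrt2\epsilon_0,\sqrt2\epsilon_1,\sqrt2\sigma$, since this changes $T_\ell$ by at most a factor of two.

Let $X=\Delta-1$ and $r=\lceil n/\max\{m,1\}\rceil\ge2$. Let $\psi(x)=x$ for $x\le X$, with $\psi'$ falling linearly to zero on $[X,X+1]$ and vanishing afterwards. For scalar $x$ and vectors $y,y'$, define
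$$q(y)=\frac{\|y\|^2}{1+\|y\|^2},\qquad H(x,y)=A(2+\sin x)q(y)+\sqrt{1+\|y\|^2}-1,$$
$$f(x,y,y')=-\psi(x)+H(x,y)+r^2H(x/r,y'/r),\qquad w^0=0 .$$

We have $\|\nabla q\|\le1$ and $\|\nabla^2q\|\le2$. Thus $H$ is $9A$-smooth, $f$ is $\beta$-smooth, and $\|\nabla_yf\|\le4A$. The initial gap is $X+1/2\le\Delta$. Moreover,
$$-\partial_xf=\psi'(x)-Aq(y)\cos x-\Lambda,\qquad\Lambda:=Arq(y'/r)\cos(x/r).\tag{5}$$

The gradient $\nabla_yH$ is a nonnegative multiple of $y$ with norm at least $\sqrt{q(y)}$. Suppose $x\le X$. If $Aq(y)$ and $Arq(y'/r)$ are both at most $1/4$, then $|\partial_xf|\ge1/2$. Otherwise $\nabla_yf$ or $\nabla_{y'}f$ has norm above $1/(2\sqrt A)$. Therefore reaching the target requires $x^k>X$.

Split the space of $y$ into three orthogonal parts.

- In a plane, place $B$ equally spaced vectors $p_b$ of norm $\epsilon_1$.
- In $\mathbb R^U$, let $p_u=\epsilon_0(e_u-\mathbf 1_b/n)$, where $\mathbf 1_b$ is the indicator of $u$'s cell.
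- In the third part, place the orthogonal noise $\xi_j$.

Set $f_u=f+\langle p_b+p_u,\,y+y'\rangle$, and add $\xi_j$ to both the $y$- and the $y'$-gradient. This satisfies the assumptions. Step $j$ uses $\nabla f+(0,d_j,d_j)$, where $d_j=p_b+p_u+\xi_j$.

Call a model *good* if $\|y\|\le1$ and *bad* otherwise. Call it *far* if $\|y'\|>r$. A step inherits the labels of its query point. For a set of rounds, $S$, $S_{\rm bad}$, $S_{\rm far}$ and $S_{\rm later}$ denote the total weights of all, bad, far and later steps.

**Lemma 1.** *Any schedule that reaches $x^k>X$ first completes at least $\Delta/100$ disjoint windows of consecutive global rounds, each satisfying*
$$1\le S\le3,\qquad S_{\rm bad}+rS_{\rm far}\le8S/A .\tag{6}$$
*Within a window, put $Y(w)=\sum_ia_i(w)d_i$, summing from its start. The values of $Y$ at good models have diameter at most $26A$.*

**Proof.** Consider centers $x_i=2\pi i\le X-1/2$ with $i\ge1$ and $(i\bmod r)\le r/13$. There are at least $\Delta/100$ of them, and each lies within $r/2$ of a multiple of $2\pi r$.

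Fix one center. Let $k_1$ be the first index with $x^{k_1}\ge x_i+1/2$, and let $k_0$ be the last earlier index with $x^{k_0}\le x_i-1/2$. We examine rounds $k_0,\dots,k_1-1$.

By (2) and (5), $x$ moves by at most $r/10$ within a global round. All query points of these rounds therefore lie within $r/2+1/2+r/5\le r$ of a multiple of $2\pi r$. Since $\cos1>1/2$, we have $\Lambda_j\ge0$, and $\Lambda_j\ge Ar/4$ at far steps.

The other two terms of (5) move $x$ by at most $1/20$ per round. Hence $|x^k-x_i|\le0.55$ for $k_0\le k<k_1$. In particular, different centers give disjoint rounds.

Let $\Pi_j=\sum_{j'}a_{j'}(w_j)\Lambda_{j'}$, summing over the current global round only. If $\Pi_j\le1/5$, step $j$ lies within distance $1$ of $x_i$, so
$$-\partial_xf(w_j)\le1-\tfrac A4\mathbf 1[j\text{ bad}]-\Lambda_j .$$
For the remaining steps, this holds after adding $5A/4$.

For fixed $j'$, condition (2) gives $\sum_ja_{j'}(w_j)\le1/\beta$ over the steps $j$ of its global round. By Markov's inequality, the steps with $\Pi_j>1/5$ have weight at most $(5/\beta)\sum_j\mu\Lambda_j$. Their added terms total less than $\frac12\sum_j\mu\Lambda_j$. Consequently,
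$$1\le x^{k_1}-x^{k_0}\le S-\tfrac A4S_{\rm bad}-\tfrac{Ar}8S_{\rm far}.$$

Each round has weight at most $1/\beta$, so these rounds split into windows with weights in $[1,3]$. At least one of them satisfies (6). In that window, (1) gives
$$\|Y(w)-y^{\rm start}\|\le1+4A(3+1/\beta)\le13A$$
for every good $w$. ∎

Fix such a window and *mark* either all its steps or only its first steps. We partition the window into *segments* $P$ of one of three types:

- runs, with $\omega_P=1/(BZ)$;
- *cell segments*, which are consecutive edge rounds of one cell within one global round, with $\omega_P=1/B$;
- *global segments*, which are consecutive global rounds, with $\omega_P=1$.

The *models of $P$* are its initial and final models and the query points of its marked steps. Give the initial model *clock* zero. A marked step adds $\eta$ to the clock, an unmarked step adds nothing, and averaging models averages their clocks. If $s_P$ is the final clock, then $\omega_Ps_P$ is the weight of the marked steps of $P$.

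**Lemma 2.** *Let models be labeled good or bad so that $S_{\rm bad}\le S/16$, where $S\ge1$. Suppose the clocks of the good models of each $P$ lie in an interval of length $\rho_P>0$. Then $\sum_P\omega_P\rho_P\ge10^{-4}$ in each of these cases:*

1. *All steps are marked, and the segments are cell or global segments.*
2. *First steps are marked and carry at least half the weight, and the segments are cell or global segments.*
3. *All steps are marked, later steps carry at least half the weight, and the segments are runs.*

**Proof.** Call a good marked step of $P$ *short* if $\eta\le\rho_P$, and *long* otherwise.

*Short steps.* Fix $P$ and write its interval as $[z-2\rho,z-\rho]$. Define
$$\Phi(t,s)=\sqrt{(z-t)_+}-\sqrt{(z-t-s)_+}.$$
Then $\Phi(t,s+s')=\Phi(t,s)+\Phi(t+s,s')$ and $\Phi(t,s)\le\sqrt s$. For $t<z$,
$$\frac{\min\{s,z-t\}}{2\sqrt{z-t}}\le\Phi(t,s)\le\frac{\min\{s,z-t\}}{\sqrt{z-t}} .$$
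By concavity of the minimum, the mean of $\Phi(t,s_i)$ is at most $2\Phi(t,\bar s)$, where $\bar s$ is the mean of the $s_i$.

Assign mass $\eta$ to a short step and zero to other steps. Add masses along consecutive operations, and average them when models are averaged. A single step that advances the clock from $t$ by $s$ has mass at most $2\sqrt{2\rho}\,\Phi(t,s)$. Concatenation preserves this inequality, and each level of averaging at most doubles its constant.

There are at most two such levels, so $P$ has mass at most $8\sqrt{2\rho s_P}$. Put $\Sigma=\sum_P\omega_P\rho_P$. By Cauchy–Schwarz, the total weight $W$ of short steps satisfies
$$W\le12\sum\nolimits_P\omega_P\sqrt{\rho_Ps_P}\le12\sqrt{S\Sigma}.$$

*Long steps.* The step preceding a long later step is bad, because their clocks differ by $\eta>\rho_P$. Long later steps thus weigh at most $S_{\rm bad}$.

In cases 1 and 2, every edge round advances the clock by at least $\eta$. Suppose the first steps of an edge round are long. If it is not the last edge round of its global round, the next one starts at a bad model. If it is the last, a preceding one exists because $E\ge2$. The first steps of that preceding round cannot be long, so they are bad or short. Long first steps therefore weigh at most $2S_{\rm bad}+W$.

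In every case, $S/2\le4S_{\rm bad}+2W\le S/4+24\sqrt{S\Sigma}$. Hence $\Sigma\ge96^{-2}$. ∎

**Proof of Theorem 1(b).** Fix a window from Lemma 1. Let it have $T\ge E$ edge rounds and mean run length $\bar\ell$, and put $\ell=\lfloor\bar\ell\rfloor\ge\bar\ell/2$. The symbol $\gtrsim$ hides universal constants, including $G=1/A$. We skip any term whose parameter is zero.

Call $v_P$ a *probe* if $\langle v_P,d_j\rangle$ equals $1$ on the marked steps of $P$ and $0$ on its other steps. The clock then equals $\langle v_P,Y\rangle$ up to an additive constant. Lemmas 1 and 2, with $\rho_P=26A\|v_P\|$, give
$$\sum\nolimits_P\omega_P\|v_P\|\gtrsim1 .\tag{7}$$
A segment with $N_P$ marked steps has the *noise probe* $\sigma^{-2}\sum_{j\text{ marked}}\xi_j$, of norm $\sqrt{N_P}/\sigma$.

*Part 1: Cells and noise.* Mark all steps, and take one cell segment per cell and global round. The probe $p_b/\epsilon_1^2$ gives $T\gtrsim E\epsilon_1$. The noise probes and Jensen's inequality give $(T/E)\sqrt{EZ\bar\ell}\gtrsim\sigma$. Taking the whole window as one segment gives $\sqrt{TBZ\bar\ell}\gtrsim\sigma$. Hence $T\gtrsim V_\ell$.

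If first steps carry at least half the weight, marking only those in the two noise arguments gives $T\gtrsim V_1$.

*Part 2: Runs.* Suppose later steps carry at least half the weight. Use runs as segments, so that $\sum_P\omega_P=T$. The probe $p_u/\|p_u\|^2$ has norm at most $\sqrt2/\epsilon_0$, which gives $T\gtrsim\epsilon_0$. The noise probes give $T\sqrt{\bar\ell}\gtrsim\sigma$. Hence $T\gtrsim D_\ell$.

*Part 3: Selection when $Z\le3n/4$.* Mark all steps and put $M=Z$. Let $O_b$ be the set of clients of cell $b$ selected in a segment. If every $|O_b|\le3n/4$, then
$$v=\frac Z{M\epsilon_0}\sum_b\frac{\mathbf 1_{O_b}}{1-|O_b|/n}\tag{8}$$
is a probe, and $\|v\|\le4Z(\sum_b|O_b|)^{1/2}/(M\epsilon_0)$.

Use cell segments of $J=\min\{E,\lfloor3n/(4M)\rfloor\}$ edge rounds, allowing shorter remainders. Then $\sum_P\omega_P\le2T/J$ and $|O_b|\le JM$. So (7) gives
$$T\gtrsim\frac{\epsilon_0}Z\sqrt{JM}\gtrsim\frac{\epsilon_0}Z\sqrt{\min\{EM,n\}} .$$
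If $EM>3n/4$, this already gives $T\gtrsim Q$.

Otherwise, use global segments of $J$ edge rounds, again allowing a shorter remainder. Here $J$ is the largest multiple of $E$ not exceeding $\min\{T,3n/(4M)\}$. Now (7) gives $T\gtrsim(\epsilon_0/Z)\sqrt{JM/B}$. If $J=T$, then $T\gtrsim\epsilon_0^2M/(BZ^2)$. If not, $JM\ge3n/8$ and $T\gtrsim(\epsilon_0/Z)\sqrt{n/B}$. Since $M\ge m$, we obtain $T\gtrsim Q$ in all cases.

*Part 4: Selection when $3n/4<Z<n$.* Suppose first steps carry at least half the weight, so that $1/2\le\eta T\le3$. If $\eta(\epsilon_0+\sigma)\le4r$, then $T\gtrsim mD_1/n$.

Otherwise $\eta\|d_j\|\ge\eta(\epsilon_0+\sigma)/2>2r$. A step multiplies $y'$ by a number in $[0,1]$ and subtracts $\eta d_j$. So of any two consecutive steps in a run, at least one is far. By (6),
$$S_{\rm later}\le2S_{\rm far}\le48/(Ar).\tag{9}$$

We show that (9) implies $T\gtrsim Q$. Mark the first steps and use the segments of Part 3 with $M=m$. Let $O_b$ now be the clients *omitted* at least once in the segment, and let $v_P$ be the negative of (8).

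Every $u\in O_b$ has $\langle v_P,p_u\rangle=-Z/m$. The $p_u$ of a cell sum to zero, so $\langle v_P,p_u\rangle$ has mean $1$ over the selected clients of each edge round. Also $|\langle v_P,p_u\rangle|\le3r$ for all $u$. At a model $w$ of $P$, the increment of $\langle v_P,Y\rangle$ therefore equals the clock up to an error of at most
$$3r\sum\nolimits_{i\in P,\ i\text{ later}}a_i(w).$$

For a fixed step $i$, summing $\mu a_i(w_j)$ over the first steps $j$ of any subsequent edge round gives $\mu\eta$. At most $J$ such edge rounds start at models of $P$. Thus the errors at first steps, weighted by $\mu$ and summed over all segments, total at most
$$3rJ\eta S_{\rm later}\le144J\eta/A .$$

Relabel as bad every model whose error in some segment exceeds $J\eta/\sqrt A$. This adds at most $144/\sqrt A$ to $S_{\rm bad}$, which stays below $S/16$. Lemma 2 applies with
$$\rho_P=26A\|v_P\|+2J\eta/\sqrt A .$$
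The second terms contribute at most $4T\eta/\sqrt A\le1.2\cdot10^{-5}$ to $\sum_P\omega_P\rho_P$. So (7) still holds, and the calculation of Part 3 gives $T\gtrsim Q$.

*Part 5: Energy.* Note that $Q=0$ if $Z=n$, and that $Q\le3\hat\epsilon_0$ if $Z>3n/4$. If later steps carry at least half the weight, Parts 1–3 give $T\gtrsim T_\ell$. Otherwise, Parts 1, 3 and 4 give $T\gtrsim T_1$.

Since $\phi$ is convex and nondecreasing, the window costs at least $TBZ\phi(\ell)\ge TBZ\phi(1)$. Either way its cost is $\gtrsim BZ\min_{\ell'}\phi(\ell')T_{\ell'}$. Summing over the windows proves the claim. ∎

**Remark 1.** Only Part 4 needs $\eta$ to be the same in different global rounds. For $Z\le3n/4$ or $Z=n$, Theorem 1(b) therefore also holds when the informed scheduler picks a new learning rate in every global round.

**Corollary 1.** *On the instance of Theorem 1(b), a schedule whose runs all have one length $\ell$ needs*
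$$\gtrsim\frac{\beta\Delta}{G^2}\big(V_\ell+Q+D_\ell\mathbf 1_{\ell\ge2}\big)$$
*edge rounds, however it selects clients.*

**Proof.** For $\ell\ge2$, later steps carry at least half the weight, so $T\gtrsim T_\ell$. For $\ell=1$, there are no later steps, so (9) holds and $T\gtrsim V_1+Q$. ∎

## IV. Unequal Devices: Joint Problem Formulation and Solution

Now let each edge round have a link state $s$ from a finite set. States are drawn independently with probabilities $\pi_s>0$, and independently of the mini-batches. In state $s$, client $u$ can afford up to $\bar L_u(s)$ steps, where $2\le\bar L_u(s)\le L$. Each affordable run has an arbitrary positive cost.

An *action* is a vector $\mathbf L=(L_u)$ of affordable run lengths with exactly $Z$ nonzero entries per cell. Let $e_s(\mathbf L)$ be its energy. Consider
$$\mathcal J=\min_{\lambda\ge0,\ t}\ \sum_{s,\mathbf L}\lambda_{s,\mathbf L}\,e_s(\mathbf L)\tag{10}$$
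$$\text{s.t.}\quad C_1:\ \sum_{s,\mathbf L}\lambda_{s,\mathbf L}L_u=\frac1U\quad\forall u,\qquad C_2:\ \sum_{\mathbf L}\lambda_{s,\mathbf L}=\pi_st\quad\forall s .$$
Constraint $C_1$ gives all clients equal work, and $C_2$ respects the state frequencies. Thus $\mathcal J$ is the least energy per step under equal work. Uniform selection with single steps is feasible, and $\mathcal J>0$.

Linear programming duality provides prices $\theta_u$ and numbers $h_s$ with
$$\frac1U\sum_u\theta_u=\mathcal J,\qquad\sum_s\pi_sh_s=0,\qquad\sum_u\theta_uL_u-e_s(\mathbf L)\le h_s\quad\forall s,\mathbf L.\tag{11}$$

**Algorithm 2.** Each block has two phases.

1. For $R$ global rounds, choose action $\mathbf L$ in state $s$ with probability $\lambda_{s,\mathbf L}/(\pi_st)$, using an optimal solution of (10).
2. Perform sweeps until all clients have taken equally many steps in the block. A sweep is $n$ global rounds of single-step round robin, during which one lagging client takes one extra step.

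**Theorem 2.** *Fix the network and positive $\beta,\Delta,\sigma,\epsilon_0,\epsilon_1$, and let $G\to0$.*

*(a) With $\eta=BZG^2/(\beta\sigma^2)$ and $R\to\infty$ slowly enough, the blind Algorithm 2 satisfies, uniformly over instances,*
$$\mathbb E[\mathcal E_G]\le(2+o(1))\,\beta\Delta\sigma^2\mathcal J/G^4 .$$

*(b) For every $\eta$, there is a convex instance on which every informed scheduler that uses $\eta$ and obeys (2) satisfies*
$$\mathbb E[\mathcal E_G]\ge(2-o(1))\,\beta\Delta\sigma^2\mathcal J/G^4,$$
*where $o(1)$ does not depend on $\eta$.*

**Proof of (a).** Condition (2) holds for small $G$. After the first phase, the clients' step counts have equal means and variances $O(R)$. The expected number of sweeps is therefore $O(\sqrt R)$. If a block has $N$ steps, the ratio of its expected energy to $\mathbb EN$ tends to $\mathcal J$ as $R\to\infty$.

Fix $R$, so that blocks have bounded length, and condition on a block's schedule. Let it lead from $w$ to $w^+$, with $\gamma=\|\nabla f(w)\|>G$ and $\tau=\mu N$. Equal work gives
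$$w^+-w=-\tau\nabla f(w)-\mu\sum\nolimits_j\xi_j+\mathrm{err},\qquad\Big\|\mu\sum\nolimits_j\xi_j\Big\|_2^2\le\tau\mu\sigma^2=\frac{\tau G^2}\beta .$$

Assumption 3 gives $\|\nabla f_u(w)\|\le\gamma+\sqrt n\epsilon_0+\sqrt B\epsilon_1$. By induction over the steps, $\|w_j-w\|_2=O(\eta(1+\gamma))$. Hence
$$\|\mathrm{err}\|_2=O(\eta^2(1+\gamma))=O(\tau G\gamma),$$
with constants independent of the instance. Smoothness now yields
$$\mathbb Ef(w^+)\le f(w)-(1-O(G))\tau\gamma^2+\tfrac12\tau G^2\le f(w)-\big(\tfrac12-O(G)\big)\frac{NG^4}{\beta\sigma^2}.$$
Average over the schedule and apply (4). Then let $G\to0$, followed by $R\to\infty$. ∎

**Proof of (b).** We make each client's step advance the model in proportion to its price. Put
$$\omega=\max\{\tfrac14,\ 1-\beta\eta EL\},\qquad\nu=\frac{\beta\eta\sigma^2\omega^2}{2BZ},$$
$$f(x,y)=\varphi(x)+\tfrac\beta2\|y\|^2,\qquad f_u=f-\varrho\,(\theta_u/\mathcal J-1)\,x .$$
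Here $\varphi'=-\varrho$ up to a point $X$. It then rises at rate $\beta$ to zero and stays there. Start at $x^0=0$. The noise acts on $y$ and is also orthogonal to $y^0$.

In a global round of weight $S$, the old $y^k$ is multiplied by a scalar that is at least $1-\beta S\ge0$. By (2), each noise vector enters with a coefficient of magnitude at least $\mu(1-\beta\eta)^{EL^k}\ge\mu\omega$. Orthogonality gives
$$\beta^2\|y^{k+1}\|^2\ge(1-\beta S)^2\beta^2\|y^k\|^2+2\beta S\nu .$$
So for any $\nu'\in[0,\nu]$, the inequality $\beta^2\|y^k\|^2\ge\nu'$ persists under every schedule.

If $\nu>G^2$, take $\varrho=0$ and $\beta^2\|y^0\|^2=\min\{\nu,2G^2\}$. The target is then not reached within the horizon.

Otherwise $\eta=O(G^2)$, so $\omega\to1$. Fix $\delta\in(0,1)$ and take
$$\beta^2\|y^0\|^2=\nu,\qquad\varrho^2=(1+\delta)G^2-\nu,\qquad\varrho X=\Delta-G^2/\beta .$$
The initial gap is at most $\Delta$. The client offsets have mean zero and size $O(G)$, so Assumption 3 holds for small $G$.

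Reaching the target requires $x^k>X$. Since $-\partial_xf_u\le\varrho\theta_u/\mathcal J$, the actions used until then satisfy
$$\sum_{\text{edge rounds}}\sum_u\theta_uL_u\ \ge\ \frac{BZ\mathcal JX}{\eta\varrho}\ \ge\ \frac{2\omega^2\beta\sigma^2\mathcal J(\Delta-G^2/\beta)}{(1+\delta)^2G^4}.\tag{12}$$
The last step uses $\nu\varrho^2\le(1+\delta)^2G^4/4$.

By (11), the left side of (12) is at most $\mathcal E_G$ plus the sum of $h_s$ over these edge rounds. Inequality (12) also forces their number to tend to infinity. The $h_s$ are bounded and i.i.d. with mean zero, while each edge round costs at least a positive constant. By the strong law of large numbers, with probability tending to one their sum is at most $\delta\mathcal E_G$, simultaneously for all schedules. Let $G\to0$ and then $\delta\to0$. ∎

**Remark 2.** By complementary slackness, every action in the first phase of Algorithm 2 maximizes $\sum_u\theta_uL_u-e_s(\mathbf L)$. The utility of [1, Sec. IV] is the special case in which all prices are equal. Given the prices, the maximization is elementary: each client finds its best run length, and each cell keeps the $Z$ largest values.

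**Corollary 2.** *Suppose a scheduler's action is a fixed function of the current state, and the mean workloads $M_u=\mathbb E[L_u]$ are not all equal. If $\epsilon_0,\epsilon_1>0$ and $G$ is small, then $\mathbb E[\mathcal E_G]=\infty$ on some instance.*

**Proof.** Take $f=\varphi(x)$ with $\varrho=2G$, $X=\Delta/(4G)$ and no noise. Let $f_u=f+a(M_u-\bar M)x$, where $\bar M$ is the mean workload and $a>0$ is small enough for Assumption 3. Then $x^k$ is bounded above by a random walk whose mean increment per edge round is
$$\mu\Big[2G\sum\nolimits_uM_u-a\sum\nolimits_u(M_u-\bar M)^2\Big]<0 .$$
With positive probability, this walk never exceeds zero. ∎

This is the objective inconsistency of [5]. It applies to minimizing the utility of [1] with a fixed tie-breaking rule whenever the links are static and $Z<n$.

## V. Examples and Discussions

### A. Tightness of the RawHFL Bound

Let $Z=n$, and let all runs have length $\ell\ge2$. The between-cell divergence in [1] is then $\ell$ times ours. Tuning $\eta$ in [1, Corollary 1] gives $O(\beta\Delta G^{-2}(V_\ell+D_\ell))$ edge rounds. By our Corollary 1, no sharper analysis can improve this order under (2).

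### B. Choice of Local Rounds

Under (3), let $\ell^\circ=\min\{L,\lceil(e_{\rm up}/\kappa)^{1/3}\rceil\}$, with $\ell^\circ=L$ if $\kappa=0$. The minimum defining $\mathcal E^\star$ is attained within a factor of nine at $\ell=1$ or $\ell=\ell^\circ$.

Indeed, for $2\le\ell<\ell^\circ$ we have $T_\ell\ge T_{\ell^\circ}$ and $\phi(\ell^\circ)\le9e_{\rm up}$. For $\ell>\ell^\circ$, the monotonicity of $\ell T_\ell$ gives
$$\phi(\ell)T_\ell\ge\kappa(\ell^\circ)^3T_{\ell^\circ}\ge\tfrac12\phi(\ell^\circ)T_{\ell^\circ}.$$

Unequal runs can help even identical devices. Take $Z=n-1$, $n\ge5$, $\sigma=\epsilon_1=0$ and $\hat\epsilon_0\ge n\max\{E,\sqrt U\}$. Catch-up has $T_1=O(\hat\epsilon_0/n)$, whereas $Q\gtrsim\hat\epsilon_0/\sqrt U$. By Corollary 1, it beats every schedule with a common run length by a factor $\gtrsim\sqrt{n/B}$ in worst-case energy. For $Z\le3n/4$, Theorem 1 rules out any unbounded gain of this kind.

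### C. Unequal Budgets

Let the links be static and let every action cost one, so that Theorem 2 counts edge rounds. A common workload $M$ per edge round is feasible exactly when each cell has selection frequencies in $[M/\bar L_u,\min\{1,M\}]$ that sum to $Z$. Hence $\mathcal J=1/(UM^\star)$, where
$$M^\star=\min\left\{\min_u\bar L_u,\ \min_b\frac Z{\sum_{u\in b}1/\bar L_u}\right\}.$$

For example, take $n=12$ and $L=50$, as in [1]. Suppose one client per cell can afford only five steps and the rest can afford fifty. Then $M^\star=100/21$ for $Z=2$, and $M^\star=5$ for every $Z\ge3$. At high accuracy, all resource blocks beyond the second together save less than $5\%$ of the worst-case rounds.

## VI. Conclusion

We determined the worst-case energy of optimally scheduled RawHFL under the model of Section II. For identical devices, two blind rules match every informed scheduler up to a universal constant. For unequal devices and a preassigned learning rate, a linear program gives the exact high-accuracy constant.

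The constants of Theorem 1 are far too loose for numerical prediction, and the hard instances use high dimension. The bounds do not cover packet losses, evolving datasets, learning rates beyond (2), or different update rules such as control variates.
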